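# A Classification of the Score-based Diffusion Models That Admit a Denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear stochastic differential equation (SDE), Tweedie's formula expresses the score $\nabla\log p_t(y)$ through the posterior mean of the data. We determine which nonlinear SDEs have a formula of this kind, allowing the posterior means of any finite set of features, combined in an arbitrary way. The result covers smooth elliptic SDEs in every dimension whose diffusion metric is complete. The coefficients may depend on time and state, and the drift need not be a gradient or obey a growth bound. A formula exists if and only if a change of coordinates makes the noise additive and gives the drift the Beneš form known from nonlinear filtering. In dimension $m$, the number of features needed is therefore either $m$ or infinite. If the process is time-homogeneous and has a stationary law, it must be an Ornstein–Uhlenbeck process in those coordinates. No model on a curved Riemannian manifold admits such a formula. The proof combines short-time expansions of the transition density with algebraic and complex-analytic arguments.

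## 1. Introduction

A generative diffusion model corrupts data with a forward SDE and produces samples by running that SDE backwards [11, 19]. The reverse drift involves the score $\nabla\log p_t$. In the Denoising Diffusion Probabilistic Model and its relatives, the network is usually trained to recover the clean sample from the noisy one. Tweedie's formula [9] then turns its output into the score. This rests on the linearity of the forward process.

Mirafzali, Gupta, Wyrod, Proske, Venturi and Marinescu [14] use Malliavin calculus to treat linear and nonlinear SDEs together; see also [15, 18]. In the linear case their Skorokhod integral reduces to a function of the endpoints, and only $\mathbb E[X_0\mid X_t]$ has to be learned. In the nonlinear case their regression target involves the first and second variation processes along the whole path. They ask for simulation-free methods, for low-rank structure, and for a good choice of nonlinear SDE. One question lies behind all three. For which SDEs can the score be recovered by denoising finitely many features of the data?

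In this paper we answer that question for elliptic SDEs. Two known constructions produce nonlinear examples. One is to change coordinates in a linear SDE, as in [12]. The other is to take a Doob transform of a Gaussian kernel, which gives the drifts of Beneš [5] and Daum [8]. We prove that together they produce all examples.

The closest work on diffusion models is that of Tang, Touzi, Zhang and Zhou [20]. They derive Tweedie-type identities for non-Gaussian processes such as geometric Brownian motion and Bessel processes. We address the converse. Beneš-type drifts also occur in the classification of estimation algebras of maximal rank [21], but there the hypothesis is that a Lie algebra is finite-dimensional. Brigo [6] constructs nonlinear SDEs whose marginals, for one given initial law, stay in an exponential family. Balov [4] studies the rank of distance kernels on Euclidean spaces and spheres, and Carron and Tewodrose [7] prove rigidity when the heat kernel is exactly Gaussian. Our expansion of the log-density is of the kind used by Aït-Sahalia [1].

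Section 2 states the results. Section 3 turns them into a test, Section 4 gives examples, and Section 5 summarises. The proofs are in Appendices A–D.

## 2. Methodology

Consider the SDE on $\mathbb R^m$

$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad 0\le t\le T.\tag{1}$$

Throughout, $b$ and $\sigma$ are smooth, $a=\sigma\sigma^\top$ is invertible, and solutions do not explode. The transition density $p(s,x;t,y)$ is then smooth and positive. We write $p_t$ for the density of $X_t$.

**Definition 1 (Denoiser).** The SDE (1) *admits a denoiser of dimension $N$* if for all $0\le s<t\le T$ there are maps $\psi:\mathbb R^m\to\mathbb R^N$ and $\Psi:\mathbb R^m\times\mathbb R^N\to\mathbb R^m$ such that

$$\nabla\log p_t(y)=\Psi\big(y,\ \mathbb E[\psi(X_s)\mid X_t=y]\big)\tag{2}$$

for every $y$ and every finitely supported law of $X_s$.

The maps may depend on $s$ and $t$, and no regularity is required of them. If (1) is an autonomous SDE run with a scalar noise schedule, the case $s=0$ implies the others by a time change.

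The *rank* of a kernel $f(x,y)$ is the supremum of the ranks of the matrices $[f(x_i,y_j)]$.

**Proposition 1.** *The SDE (1) admits a denoiser if and only if the kernels $\log p(s,\cdot\,;t,\cdot)$ have uniformly bounded rank.*

*Proof.* See Appendix A. ∎

Equivalently, the transition laws, indexed by the starting point, lie in exponential families of bounded dimension.

### 2.1 Linear SDEs

For a linear SDE with additive noise, first variation process $Y_t$ and Malliavin matrix $\gamma_{X_t}$, the formula of [14] reads

$$\nabla\log p_t(y)=-\gamma_{X_t}^{-1}\big(y-Y_t\,\mathbb E[X_0\mid X_t=y]\big).$$

It can be restarted at any time $s$, so these SDEs admit a denoiser of dimension $m$.

### 2.2 Nonlinear SDEs with state-independent diffusion

If $\sigma=\sigma(t)$, we may assume $a=I$ by passing to $a(t)^{-1/2}X_t$. Define

$$F_{ij}=\partial_ib_j-\partial_jb_i,\qquad G=\partial_tb+\tfrac12\nabla\big(\operatorname{div}b+|b|^2\big).\tag{3}$$

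**Theorem 2 (Additive noise).** *Let $a=I$. The following are equivalent.*

1. *The SDE admits a denoiser of some finite dimension.*
2. *At each time, $F$ is constant in $x$ and $G$ is affine in $x$.*
3. *The drift is $b=\Omega(t)x+\nabla\varphi(t,x)$, where $\Omega$ is antisymmetric and $\partial_t\varphi+\frac12(\operatorname{div}b+|b|^2)$ is a polynomial of degree at most two in $x$.*
4. *There are a smooth $\varphi$ and polynomials $Q_{s,t}$ of degree at most two such that*
$$\log p(s,x;t,y)=\varphi(t,y)-\varphi(s,x)+Q_{s,t}(x,y).$$

*In that case*

$$\nabla\log p_t(y)=\nabla\varphi(t,y)+(\nabla_yQ_{s,t})\big(\mathbb E[X_s\mid X_t=y],\,y\big).\tag{4}$$

*Proof.* See Appendix C. ∎

We call a drift as in statement 3 a *Beneš drift*. That these drifts give explicit kernels goes back to [5, 8]. The new implication is $1\Rightarrow2$.

### 2.3 Nonlinear SDEs with state-dependent diffusion

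Regard $g_t=a(t,\cdot)^{-1}$ as a Riemannian metric.

**Theorem 3 (Flatness).** *If (1) admits a denoiser, then $g_t$ is flat for every $t$. The same holds for an elliptic diffusion on any connected manifold.*

*Proof.* See Appendix B. ∎

Our main result combines the last two theorems. Its completeness hypothesis holds, for example, when $\sigma$ grows at most linearly.

**Theorem 4 (Classification).** *Suppose that each $g_t$ is complete. Then (1) admits a denoiser if and only if there is a smooth family of diffeomorphisms $\Phi_t$ of $\mathbb R^m$ such that $\Phi_t(X_t)$ has identity diffusion matrix and a Beneš drift. In that case the least dimension of a denoiser is $m$, attained by $\psi=\Phi_s$.*

In generative modelling one usually wants the forward process to converge to a prior. This removes the Doob transforms.

**Corollary 5.** *Suppose in addition that the coefficients do not depend on time and that there is an invariant probability measure. Then (1) admits a denoiser if and only if $\Phi(X_t)$ is an Ornstein–Uhlenbeck process for some diffeomorphism $\Phi$.*

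*Proof.* Both statements are proved in Appendix D. ∎

## 3. Algorithms

Under the hypothesis of Theorem 4, a proposed forward SDE can be tested without solving its Fokker–Planck equation.

1. Compute the curvature of $a(t,\cdot)^{-1}$. If it does not vanish, there is no denoiser.
2. Otherwise pass to normal coordinates $\Phi_t$ and compute (3) for the transformed drift.
3. If $\nabla F\not\equiv0$ or $\nabla^2G\not\equiv0$, there is no denoiser.
4. Otherwise regress $\Phi_0(X_0)$ on $\Phi_t(X_t)$ and apply (4).

## 4. Examples

The nonlinear experiments of [14] use the drift $-k\beta(t)x/(1+x^2)$ and noise proportional to $\sqrt{\beta(t)}$. After a time change, $G$ is a nonzero rational function that vanishes at infinity. So no finite set of posterior means determines the score of that model.

More generally, by Corollary 5, Langevin noising towards a smooth positive prior density admits a denoiser only if the prior is Gaussian. By Theorem 3, no choice of drift gives a denoiser for Brownian noising on $SO(3)$, or on a sphere or hyperbolic space of dimension at least two.

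On the positive side, $dX_t=\tanh(X_t)\,dt+dB_t$ has $G=0$, and

$$\partial_y\log p_t(y)=\tanh y-\frac{y-\mathbb E[X_0\mid X_t=y]}{t}.$$

In agreement with Corollary 5, this process has no stationary law.

## 5. Summary

Among elliptic SDEs with complete diffusion metric, score estimation reduces exactly to denoising only for Gaussian kernels, up to a Doob transform and a change of coordinates. For every other such SDE, an exact regression target must couple the data to the noisy state or to the path, as the Malliavin weights of [14, 15] do. The results concern exact formulas and do not exclude accurate low-rank approximations. We have not treated degenerate noise, and for incomplete metrics we prove only flatness.

## Appendix A. Kernels of finite rank

If $f$ has rank $n$, then inverting a nonsingular $n\times n$ minor gives

$$f(x,y)=\sum_{i,j=1}^nc_{ij}\,f(x,y_j)\,f(x_i,y).\tag{5}$$

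Hence finite rank is preserved by sums, products, and differentiation in $x$ or $y$. A rank bound also survives pointwise limits. In particular, if $f_s$ is smooth in $s$ and has rank at most $n$ for all $s$, then $\partial_sf_s$ has rank at most $2n$.

**Proof of Proposition 1.** Fix $s,t$ and write $p(x,y)$ for the transition density. The score at $y$ is $\int\nabla_y\log p(x,y)\,\nu(dx)$, where $\nu$ is the posterior law of $X_s$. If $\log p$ has finite rank, (5) gives (2).

Conversely, assume (2). Since $p>0$, every finitely supported $\nu$ occurs as a posterior at $y$. Suppose $\sum c_i=0$ and $\sum c_i\psi(x_i)=0$. Then $\sum c_i\delta_{x_i}$ is a multiple of the difference of two probability measures with the same mean of $\psi$. Thus

$$\sum_i c_i\nabla_y\log p(x_i,y)=0\quad\text{for all }y.\tag{6}$$

So $\sum c_i\log p(x_i,\cdot)$ is constant, and $\log p$ has rank at most $N+2$. ∎

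For a kernel that is a formal power series in $h$, rank is taken over the field of formal Laurent series. If a family of kernels is smooth in $h\ge0$ and has rank at most $n$, so does its Taylor series, because all minors of order $n+1$ vanish.

**Lemma 6.** *If $f=\sum_{k\ge0}h^kf_k$ has rank $n$, then $f_k$ has rank at most $(k+1)n$.*

*Proof.* Choose an $n\times n$ minor with the least order of vanishing in $h$. By Cramer's rule, $f(x,y)=\sum_ia_i(x)f(x_i,y)$, where the $a_i(x)$ contain no negative powers of $h$. Compare coefficients of $h^k$. ∎

The next lemma can also be deduced from Ax's theorem [2]. We give a direct proof.

**Lemma 7.** *Let $f$ be smooth on a product of balls. If $f$ and $e^f$ both have finite rank, then $\nabla_x\nabla_yf=0$.*

*Proof.* Restricting to segments, we may take $x$ and $y$ to be scalars. Let $E$ be the complex span of the functions $w_x=\partial_yf(x,\cdot)$. It is finite-dimensional.

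Fix $y$. The functionals $v\mapsto v^{(j)}(y)$, $j\ge0$, are linearly dependent on the span of the functions $e^{f(x,\cdot)}$. So on that span there is a relation

$$v^{(n)}(y)=\sum_{j<n}c_jv^{(j)}(y),\qquad n=n(y)\ge1.$$

Now $e^{-f}\partial_y^je^f$ is a polynomial in $w_x$ and its derivatives, with top-degree part $w_x^j$. Thus all the $w_x$ satisfy a polynomial equation on $E$ whose leading form is $w\mapsto w(y)^n$.

As $y$ varies, these leading forms have no common zero other than $w=0$. The algebraic set defined by the equations therefore has no point at infinity, and so is finite. The continuous map $x\mapsto w_x$ is then constant. ∎

## Appendix B. Short-time expansion and flatness

Write the generator as $\frac12\Delta_{g_t}+\Xi_t$, where $\Xi_t$ is a vector field. Let $\hat p$ be the transition density with respect to the volume of $g_t$, let $d_s$ be the distance of $g_s$, and put $h=t-s$.

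We use the classical short-time expansion [3, 16]. Every point lies in a small coordinate ball $U$ such that, for $x,y\in U$,

$$\log\hat p(s,x;s+h,y)\sim-\frac{d_s(x,y)^2}{2h}-\frac m2\log(2\pi h)+\sum_{k\ge0}h^ku_k(s,x,y).\tag{7}$$

The $u_k$ are smooth and the expansion may be differentiated term by term. No global assumption is needed, since paths that leave a larger ball contribute a relative error $O(e^{-c/h})$. The first transport equation gives

$$u_0=\tfrac12\log D+\int_0^1g_s(\Xi_s,\dot\omega)\,d\tau-\tfrac12\int_0^1\tau\,(\partial_sg_s)(\dot\omega,\dot\omega)\,d\tau .$$

Here $\omega:[0,1]\to\mathbb R^m$ is the $g_s$-geodesic from $x$ to $y$, and

$$D(x,y)=\frac{\det\big(-\nabla_x\nabla_y\,d_s^2/2\big)}{\sqrt{\det g_s(x)\,\det g_s(y)}}\tag{8}$$

is the Van Vleck determinant. It is symmetric, equals $1$ on the diagonal, and is the reciprocal of the Jacobian of the exponential map.

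**Proof of Theorem 3.** By Proposition 1 and Lemma 6, the kernels $d_s^2$ and $u_0$ have rank bounded uniformly in $s$. Hence $\partial_sd_s^2$ has finite rank. Since

$$u_0(s,x,y)+u_0(s,y,x)=\log D-\tfrac12\partial_sd_s^2,$$

the kernel $\log D$ has finite rank. By (8), so does $D$.

Lemma 7 now gives $\log D=f_1(x)+f_2(y)$. This function is symmetric and vanishes on the diagonal, so $D\equiv1$.

The rest is a standard argument for harmonic manifolds [22]. The Jacobian of the exponential map at $v$ is $1-\operatorname{Ric}(v,v)/6+O(|v|^3)$, so $\operatorname{Ric}=0$ everywhere. Let $S$ be the shape operator of a small geodesic sphere of radius $\ell$. It satisfies $S'+S^2+R=0$, where $R$ is the radial curvature operator.

Since $D\equiv1$, we have $\operatorname{tr}S=(m-1)/\ell$. Taking traces then gives $\operatorname{tr}S^2=(m-1)/\ell^2$. Equality in the Cauchy–Schwarz inequality forces $S=I/\ell$, and so $R=0$. This proves flatness for $s<T$, and for $s=T$ by continuity. The argument is local, so it applies on any manifold. ∎

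## Appendix C. Proof of Theorem 2

### C.1 Notation and the easy implications

Define

$$\varphi(t,y)=\int_0^1b(t,\tau y)\cdot y\,d\tau,\qquad A=b-\nabla\varphi,\qquad V=\partial_t\varphi+\tfrac12\big(\operatorname{div}b+|b|^2\big).$$

Then $y\cdot A=0$, and

$$F_{ij}=\partial_iA_j-\partial_jA_i,\qquad G=\partial_tA+\nabla V,\qquad A(t,y)=-\int_0^1\tau F(t,\tau y)\,y\,d\tau.\tag{9}$$

The kernel $q=e^{\varphi(s,x)-\varphi(t,y)}p$ satisfies

$$\partial_tq=\tfrac12(\nabla_y-A)^2q-Vq,\qquad-\partial_sq=\tfrac12(\nabla_x+A)^2q-Vq,\tag{10}$$

with coefficients evaluated at $(t,y)$ and $(s,x)$ respectively.

The implication $2\Rightarrow3$ follows from (9). Statement 4 gives (4), and hence statement 1.

For $3\Rightarrow4$, take $\varphi$ as in statement 3 and let $V$ be the quadratic polynomial appearing there. By Girsanov's theorem and Itô's formula, $e^{\varphi(s,x)-\varphi(t,y)}p$ is the Gaussian heat kernel multiplied by

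$$\mathbb E\exp\Big(\int_s^t\Omega W\cdot dW-\int_s^tV(\tau,W_\tau)\,d\tau\Big),$$

where $W$ is the Brownian bridge from $x$ to $y$. Write $W$ as a straight segment plus a centred bridge, and diagonalise the second chaos. The exponent becomes

$$Q(x,y)+\sum_i\ell_i(x,y)\,\xi_i+\sum_i\lambda_i(\xi_i^2-1),$$

with $Q$ quadratic, $\ell_i$ affine, and $\xi_i$ independent standard Gaussians. The expectation is finite, so every $\lambda_i<\frac12$. Its logarithm is a constant plus $Q+\sum_i\ell_i^2/(2-4\lambda_i)$, which is quadratic.

It remains to prove $1\Rightarrow2$, so assume that a denoiser exists. We show in turn that $F$ and $G$ are rational, that they have no complex poles, and that their degrees are as claimed.

### C.2 Transport equations

Let $U$ be a small ball centred at $0$, and put $r=y-x$. From now on $u_k$ denotes the coefficient in the expansion (7) of $\log q$. By Appendix A, every $\partial_s^ju_k$ has finite rank on $U\times U$.

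Let $A_l,V_l,F_l,G_l$ be the Taylor coefficients in time at $s$. Put

$$\Pi=A(t,y)-\nabla_y\log q\sim\frac rh+\sum_{k\ge0}h^kw_k,\qquad w_k=A_k-\nabla_yu_k.$$

Each component of this formal series has finite rank.

Unmarked derivatives are in $y$, and terms with a negative index are zero. The forward equation in (10) is $\partial_t\log q=\frac12|\Pi|^2-\frac12\operatorname{div}\Pi-V$. It gives

$$(r\cdot\nabla+k)u_k=r\cdot A_k+\tfrac12\sum_{i+j=k-1}w_i\cdot w_j-\tfrac12\operatorname{div}w_{k-1}-V_{k-1}.\tag{11}$$

In particular, $u_0=\int_0^1A(s,x+\tau r)\cdot r\,d\tau$, which vanishes when $x=0$ or $y=0$.

Put $\tilde w_k=\nabla_xu_k+\mathbf 1_{k=0}A(s,x)$. The backward equation gives

$$\begin{aligned}(-r\cdot\nabla_x+k)u_k={}&\mathbf 1_{k=0}\,r\cdot A(s,x)-\mathbf 1_{k=1}V(s,x)+\partial_su_{k-1}\\&+\tfrac12\sum_{i+j=k-1}\tilde w_i\cdot\tilde w_j+\tfrac12\operatorname{div}_x\tilde w_{k-1}.\end{aligned}\tag{12}$$

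Taking the gradient of the forward equation, we also obtain

$$\partial_t\Pi+(\Pi\cdot\nabla)\Pi+F\Pi=\tfrac12\nabla\operatorname{div}\Pi+G,\qquad\partial_i\Pi_j-\partial_j\Pi_i=F_{ij}.\tag{13}$$

In terms of coefficients, the first equation of (13) is

$$(r\cdot\nabla+k+1)w_k=-F_kr-\sum_{i+j=k-1}\big((w_i\cdot\nabla)w_j+F_iw_j\big)+\tfrac12\nabla\operatorname{div}w_{k-1}+G_{k-1}.\tag{14}$$

### C.3 Rationality

**Lemma 8.** *For each $s<T$, every $\partial_s^ju_k$ is a finite sum of products of a rational function of $x$ and a rational function of $y$. Its poles in $y\in\mathbb C^m$ lie on finitely many hyperplanes.*

*Proof.* We use induction on $k$, for all $j$ at once. Let $f=\partial_s^ju_k$, and let $E$ be the finite-dimensional span of the functions $f(x,\cdot)$.

For $x\in U$, the operator $T_x=(y-x)\cdot\nabla+k$ is injective on $E$. Indeed, $T_xv=0$ means that $\tau^kv(x+\tau r)$ does not depend on $\tau$. For $k\ge1$ this gives $v=0$. For $k=0$ it makes $v$ constant, and $v(0)=0$.

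The operator $T_x$ is affine in $x$ and maps $E$ into a fixed finite-dimensional space. Differentiating (11) $j$ times in $s$ therefore gives a finite linear system for $f(x,\cdot)$ with a unique solution. By induction, its right-hand side is rational in $x$. Cramer's rule shows that $f$ is rational in $x$. The same argument applied to (12) shows that $f$ is rational in $y$. Now (5) gives the first claim.

Let $Z\subset\mathbb C^m$ be an irreducible polar hypersurface of $f$ in $y$. If the right-hand side of (12), differentiated $j$ times in $s$, has a pole along $Z$, then $Z$ is a hyperplane by induction.

Otherwise take the leading Laurent coefficient of $f$ at a generic point $y\in Z$. This is a nonzero function $v(x)$ in the complex span of the sections $f(\cdot,y')$, $y'\in U$, and it satisfies

$$(x-y)\cdot\nabla_xv+kv=0.$$

Thus $v$ is homogeneous of degree $-k$ about $y$. It is not a polynomial; for $k=0$ we again use $v(0)=0$. Any irreducible factor $\chi$ of its denominator is homogeneous about $y$, so

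$$(x-y)\cdot\nabla\chi(x)=(\deg\chi)\,\chi(x)\qquad\text{for all }x.$$

Only finitely many $\chi$ can occur, up to scalars. For each of them, this condition confines $y$ to a proper affine subspace. Hence $Z$ is a hyperplane. ∎

By (11) and its derivatives in $s$, all the $A_l$ and $V_l$ are rational on $U$ with poles on hyperplanes. The same then holds for $F_l$, $G_l$ and $w_k$.

The fields $F$ and $G$ do not depend on the choice of origin, so the argument applies near every point. Rational functions that agree on an open set coincide. Hence, at each time, $F$ and $G$ are rational on all of $\mathbb R^m$.

Their polar hyperplanes cannot meet $\mathbb R^m$. To see this, let $P/Q$ be a component in lowest terms, and let $z$ be an affine factor of $Q$ vanishing at a real point. Since $P/Q$ is smooth there, $P$ is divisible by $z$ as a formal power series. It is then divisible by $z$ as a polynomial, which is a contradiction.

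Finally, a complex hyperplane that misses $\mathbb R^m$ has a normal proportional to a real vector.

### C.4 Absence of poles

Suppose that statement 2 fails at some time. It then fails throughout an open interval $J\subset(0,T)$, which we may shrink freely.

The set of times at which $(F,G)$ is a quotient of polynomials of degree at most $n$ is closed. By Baire's theorem we may assume that the degrees are bounded on $J$, and then that the reduced common denominator has constant degree. This denominator spans the kernel of a smooth family of matrices, so it can be chosen smooth in $t$.

Near a time at which its number of distinct affine factors is maximal, those factors are smooth in $t$ and have constant multiplicities. Shrinking $J$ once more, the pole orders of $F$ and of $G$ along each factor are constant.

**Lemma 9.** *For $t\in J$, the fields $F$ and $G$ are polynomials in $y$.*

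*Proof.* Suppose that $z(t,y)$ is an affine factor of the denominator, and fix $s\in J$. After a rotation and a rescaling of $z$, we have $z(s,y)=y_1-c$ with $c\notin\mathbb R$. Write $\operatorname{ord}\ge0$ for the pole order along $Z=\{y_1=c\}$. Put $n_F=\operatorname{ord}F_0$, $n_G=\operatorname{ord}G_0$ and

$$\alpha=\max\big(n_F-1,\ (n_G-1)/2\big).$$

Each time derivative raises a pole order by at most one. Also $r_1=c-x_1\neq0$ on $Z$. Hence $r\cdot\nabla+k+1$ raises every positive pole order by exactly one, and it never produces a simple pole.

*Step 1: $\alpha\ge1$.* Equation (14) with $k=0$ excludes $n_F=1$. If $n_F\ge2$ we are done, so let $n_F=0$. Then $w_0$ and all the $F_l$ are regular along $Z$, and (14) with $k=1$ excludes $n_G=1$.

If $n_G=2$, then $w_1$ has a simple pole with residue proportional to $1/(c-x_1)$. So $w_1(x,\cdot)-w_1(x',\cdot)$ has a simple pole when $x_1\ne x_1'$. This is impossible, because that difference is the gradient of a rational function. Hence $n_G\ge3$.

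*Step 2: a scaling limit.* Since $\alpha\ge1$, induction shows that every term on the right of (14) has order at most $\alpha(k+1)+1$. Therefore

$$\operatorname{ord}w_k\le\alpha(k+1).$$

Fix a generic $y^*\in Z$, lying on none of the other polar hyperplanes of the $w_k,F_l,G_l$. Put $\rho=y^*-x$. Substitute $y=y^*+\varepsilon\zeta e_1$ with $\zeta>0$, and replace $h$ by $\varepsilon^\alpha h$. As $\varepsilon\downarrow0$, coefficient by coefficient in $h$,

$$\varepsilon^\alpha\Pi\to h^{-1}H(\xi),\qquad \xi=h\zeta^{-\alpha},\qquad H(\xi)=\rho+\sum_{k\ge1}H_k\xi^k,$$

$$\varepsilon^{\alpha+1}F\to F^*(\zeta+\kappa h)^{-\alpha-1},\qquad\varepsilon^{2\alpha+1}G\to G^*(\zeta+\kappa h)^{-2\alpha-1}.$$

Here $F^*$ and $G^*$ are constants, not both zero. Moreover $\kappa=\partial_tz(s,y^*)$ if $\alpha=1$, and $\kappa=0$ otherwise.

Each component of $H(h\zeta^{-\alpha})$ has finite rank as a kernel in $(x,\zeta)$. This is because the vanishing of minors persists under rational continuation and coefficientwise limits.

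Multiply the two equations in (13) by $\varepsilon^{2\alpha+1}$ and $\varepsilon^{\alpha+1}$ respectively. The time derivative and the derivatives in $y_2,\dots,y_m$ disappear in the limit. So we may remove $\kappa$ by the formal shift $\zeta\mapsto\zeta-\kappa h$, which preserves the rank and the form of the series. With superscripts for components and primes for $d/d\xi$, the limit equations are

$$-\alpha H^1H'+F^*H=G^*\xi+\tfrac12\mathbf 1_{\alpha=1}\big(\xi^2(H^1)'\big)'e_1,\tag{15}$$

$$F^*_{1j}=-\alpha(H^j)',\qquad F^*_{ij}=0\qquad(i,j\ge2).\tag{16}$$

*Step 3: $H^1$ is a polynomial in $\xi$.* The coefficient of $\xi^k$ in (15) expresses $\rho_1H_{k+1}$ through earlier coefficients. By induction, $H_k$ is a rational function of $\rho$, homogeneous of degree $1-k$. The nonzero $H^1_k$ are therefore linearly independent functions of $x$.

Suppose there are at least $n$ of them, and let $k_1<\dots<k_n$ be the first $n$ indices. By the Cauchy–Binet formula, the coefficient of $h^{k_1+\dots+k_n}$ in an $n\times n$ minor of $H^1(h\zeta^{-\alpha})$ is

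$$\det\big[H^1_{k_i}(x_j)\big]\,\det\big[\zeta_j^{-\alpha k_i}\big].$$

This is nonzero for suitable points. So $n$ is at most the rank.

*Step 4: contradiction.* By (16), $H^j=\rho_j-F^*_{1j}\xi/\alpha$ for $j\ge2$. If $H^1$ had degree $n\ge2$, the term $H^1(H^1)'$ in (15) would have degree $2n-1$ and nothing could cancel it. Thus $H^1=\rho_1+\theta\xi$, and the first component of (15) gives

$$\alpha\rho_1\theta=\sum_{j\ge2}F^*_{1j}\rho_j,\qquad\alpha\theta^2+\mathbf 1_{\alpha=1}\theta+\frac1\alpha\sum_{j\ge2}(F^*_{1j})^2+G^*_1=0.$$

By the second equation, $\theta$ does not depend on $\rho$. The first then forces $\theta=0$ and $F_{1j}^*=0$. So $F^*=0$ and $H=\rho$, and (15) gives $G^*=0$. This is a contradiction. ∎

### C.5 The degree

By Lemma 9 and (9), $A$ and $V$ are polynomials in $y$ of bounded degree on $J$, with coefficients smooth in $t$. We now redefine

$$\alpha=\max_{t\in J}\ \max\big(\deg A,\ \tfrac12\deg V\big),$$

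and choose $s\in J$ at which the maximum is attained. Since statement 2 fails on $J$, we have $\alpha>1$. Fix $t\in J$ with $t>s$, and write $q(x,y)=q(s,x;t,y)$.

We use two classical interior estimates for $\partial_\tau W=\frac12\Delta W+\beta\cdot\nabla W+cW$ on a parabolic cylinder of unit size.

* If $\beta$ and $c$ are real and bounded, positive solutions satisfy the parabolic Harnack inequality [17].
* If $\beta$ and $c$ are bounded and holomorphic in space on a complex unit neighbourhood, complex-valued solutions extend holomorphically in space to a fixed complex neighbourhood of the centre of the top face. The extension is bounded by a constant times $\sup|W|$ [10].

The constants depend only on the dimension and on the bounds for $\beta$ and $c$.

**Lemma 10.** *The kernel $q$ extends to an entire function on $\mathbb C^{2m}$ of order at most $\alpha+1$.*

*Proof.* Put $W(\tau,x,y)=q(s-\tau,x;t+\tau,y)$ for $|\tau|\le2\tau_0$, with $\tau_0$ small. By (10), $W$ is a positive solution on $\mathbb R^{2m}$ of an equation of the above form. The coefficients $\beta$ and $c$ are polynomials of degrees at most $\alpha$ and $2\alpha$.

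On a complex ball of radius $O(R)$, rescale space by $\ell=R^{-\alpha}$ and time by $\ell^2$. The coefficients are then bounded independently of $R$. A chain of $O(R^{\alpha+1})$ steps of length $\ell$ covers a distance $O(R)$. It uses time $O(R^{1-\alpha})$, which is less than $\tau_0$ for large $R$.

Apply the Harnack inequality along such a chain ending at the origin. This gives $W\le\exp(CR^{\alpha+1})$ on the real ball of radius $R$, for $|\tau|\le\tau_0$.

Next apply the analyticity estimate repeatedly to imaginary translates of $W$. Each application gains a fixed multiple of $\ell$ in the imaginary directions. It loses $O(\ell)$ in real radius and $O(\ell^2)$ in time, and multiplies the bound by a constant. Start from a real ball whose radius is a sufficiently large multiple of $R$. After $O(R^{\alpha+1})$ applications, $W(0,\cdot)$ extends to the complex ball of radius $R$ with the bound $\exp(C'R^{\alpha+1})$. ∎

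**Lemma 11.** *On $U\times U$, the function*

$$P(x,y)=\log q(x,y)-\log q(x,0)-\log q(0,y)+\log q(0,0)$$

*is a polynomial of total degree at most $\alpha+1$.*

*Proof.* By (5), $\log q(x,y)=\sum_ia_i(x)\log q(x_i,y)$ with continuous $a_i$. Restrict $y$ to a real line $y_0+\zeta e$ and differentiate in $\zeta$. By Lemma 10, the result is an identity between meromorphic functions of $\zeta\in\mathbb C$.

At any point, the residue of the left-hand side is the multiplicity of a zero of $q(x,y_0+\zeta e)$. It is an integer, and by the identity it is continuous in $x$. So the zeros and their multiplicities do not depend on $x\in U$.

Hadamard's factorisation theorem [13] now shows that $\log q(x,\cdot)-\log q(0,\cdot)$ is a polynomial of degree at most $\alpha+1$ on each such line. The same holds with $x$ and $y$ exchanged. Hence $P$ is a polynomial.

On $\mathbb C^{2m}$ we then have $e^Pq(x,0)q(0,y)=q(x,y)q(0,0)$. An entire quotient of entire functions of order at most $\alpha+1$ has order at most $\alpha+1$. Applying this on complex lines through the origin gives $\deg P\le\alpha+1$. ∎

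We can now finish the proof of Theorem 2. Lemma 11 holds for all small $h=t-s$, so the coefficients of the expansion of $P$ in $h$ obey the same degree bound.

By (11), $u_1$ is a polynomial of degree at most $2\alpha$. Since $2\alpha>\alpha+1$, its homogeneous part of degree $2\alpha$ has no mixed monomials. That is, this part has the form $\hat u=f_1(x)+f_2(y)$.

Let $\hat A,\hat F,\hat V$ be the homogeneous parts of $A,F,V$ at time $s$, of degrees $\alpha$, $\alpha-1$ and $2\alpha$. The first two are zero if $\alpha$ is not an integer. Equations (11) and (14) give

$$(r\cdot\nabla+1)\hat u=\tfrac12|\hat w|^2-\hat V(y),\qquad\hat w=-\int_0^1\tau\hat F(x+\tau r)\,r\,d\tau.\tag{17}$$

Suppose that $\hat A\ne0$. Then $\alpha\ge2$ is an integer, and by (9) there is $e\in\mathbb R^m$ with $\hat F(e)e\ne0$. For $x=\lambda e$ and $y=\mu e$, evaluating the integral gives

$$\hat w=\frac{\hat F(e)e}{\alpha(\alpha+1)}\big(\lambda^\alpha+\lambda^{\alpha-1}\mu+O(\mu^2)\big).$$

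The vector $\hat F(e)e$ is real and nonzero, so $|\hat w|^2$ contains the monomial $\lambda^{2\alpha-1}\mu$. But every mixed monomial on the left of (17) is linear in $\lambda$. This is a contradiction, so $\hat A=0$ and $\hat w=0$.

Now (17) gives $\hat u=-\int_0^1\hat V(x+\tau r)\,d\tau$. On the diagonal,

$$0=\nabla_x\nabla_y\hat u=-\tfrac16\nabla^2\hat V.$$

As $\hat V$ is homogeneous of degree $2\alpha>2$, it vanishes. So $\hat A$ and $\hat V$ are both zero, contrary to the choice of $s$. This proves $1\Rightarrow2$. ∎

## Appendix D. Proof of the classification

**Proof of Theorem 4.** A change of coordinates adds a function of $(t,y)$ to $\log p$. By Proposition 1 it preserves the existence of a denoiser. Sufficiency, with $\psi=\Phi_s$, therefore follows from Theorem 2.

Conversely, suppose that a denoiser exists. By Theorem 3, $(\mathbb R^m,g_t)$ is flat. It is also complete and simply connected, so its exponential map at $0$ is a global isometry. Let $\Phi_t$ be the inverse of

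$$v\mapsto\exp_0^{g_t}\big(a(t,0)^{1/2}v\big).$$

This family is smooth in $(t,x)$. By Itô's formula, $\Phi_t(X_t)$ has identity diffusion matrix and a smooth drift. By Theorem 2, that drift is a Beneš drift.

Finally, (6) shows that the components of $\nabla_y\log p(s,\cdot\,;t,y)$ lie in the span of $1,\psi_1,\dots,\psi_N$. By (7), $\nabla_x\nabla_y\log p$ is invertible at a given diagonal point when $t-s$ is small. These $m$ components are then linearly independent modulo constants, so $N\ge m$. ∎

**Proof of Corollary 5.** Only necessity needs proof. The map $\Phi$ constructed above does not depend on time, and we work in its coordinates. The function $\varphi$ of Section C.1 is also independent of time. So statement 3 of Theorem 2 holds on every time interval, and

$$\log p(0,x;t,y)=\varphi(y)-\varphi(x)+Q_{0,t}(x,y)\qquad\text{for all }t>0.$$

An elliptic diffusion with an invariant probability measure converges to it in total variation. By interior parabolic regularity, $p(0,x;t,y)$ then converges pointwise to the invariant density at $y$, which is positive. Hence

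$$\varphi(x)-\varphi(0)=\lim_{t\to\infty}\big(Q_{0,t}(x,0)-Q_{0,t}(0,0)\big).$$

A pointwise limit of polynomials of degree at most two is again such a polynomial. So $b=\Omega x+\nabla\varphi$ is affine. ∎
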